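# Random Matching Markets with Growing Popularity: Sorting Follows a Reflected Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stable matchings in random markets where preference lists are drawn proportionally to public scores. The scores on both sides may grow with the market size $n$, and the two sides differ in size by at most $\sqrt n$. If the scores on each side are within a factor $o(\ln n)$ of each other, then asymptotically no stable matching is sorted.

For polynomially large scores, with exponents that are continuous and strictly increasing in the agents' quantiles, we find the limiting match distribution and the typical rank exponents of every stable matching. Both are determined by one path reflected between two barriers. Where the path stays on a barrier, the matching is perfectly assortative. Each excursion from the barriers is a class of agents who match among themselves, with a product density on an explicit band. In a balanced market every starting point of the path occurs, and one extra agent fixes it. A one-barrier version describes the man-optimal matching for polylogarithmic scores.

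In particular, both extremal stable matchings can be asymptotically perfectly assortative while a third stable matching of the same market is unsorted.

## 1 Introduction

Stability, introduced in [GS62], is the standard solution concept for two-sided markets without transfers. A basic question about such markets is how far stability forces popular agents to match with each other.

Ashlagi, Braverman, Saberi, Thomas and Zhao [ABSTZ21] studied this question when each agent has a public score and lists are sampled proportionally to the scores. For constant scores, they found that the man-optimal matching gives ranks inversely proportional to scores and is not sorted. They asked what happens for polylogarithmic or polynomial scores, and when sorting should be expected. We answer these questions for continuously spread scores.

Formally, there are $n$ men and $m$ women, with $n\le m\le n+\sqrt n$. In our main regime, the man at quantile $s$ has score $n^{f(s)+o(1)}$ and the woman at quantile $t$ has score $n^{g(t)+o(1)}$. The functions $f,g$ are continuous, strictly increasing and zero at $0$. Start a path $\rho$ at a point $\theta\in[0,1]$, give it the increments of $g-f$, and reflect it at $0$ and $1$. Put $C=\rho+f-g$. Call the maximal open intervals on which $0<\rho<1$ *classes*. The function $C$ is constant on each class.

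With high probability, the following hold in the large market limit, apart from $o(n)$ agents.

1. (Theorem 5.1.) Every stable matching is described by some $\theta$. Agents outside the classes match at their own quantile. Agents in a class match within it, according to the unique distribution with uniform marginals and density of the form
$$u(s)\,v(t)\,\mathbf 1[\,0<C+g(t)-f(s)<1\,].$$
2. (Theorem 5.1.) If $m=n$, every $\theta\in[0,1]$ occurs. The man-optimal matching has $\theta=0$ and the woman-optimal matching has $\theta=1$. If $m>n$, only $\theta=0$ occurs.
3. (Theorems 6.1 and 6.2.) The man at quantile $s$ has rank $n^{\min\{1,\,C(s)+g(1)-f(s)\}+o(1)}$. Within a class, where this exponent is below $1$, ranks are exponentially distributed with mean proportional to $u(s)$ divided by the man's score.

We also treat smaller scores. If the scores on each side are within a factor $o(\ln n)$ and otherwise arbitrary, no stable matching is sorted (Theorem 4.3). For scores $(\ln n)^{f(s)}$ and $(\ln n)^{g(t)}$, the man-optimal matching is as in item 1, with $\theta=1$ and no upper barrier (Theorem 5.2). It is sorted as soon as $f(1)>1$, so the power of $\ln n$ in Theorem 4.3 cannot be raised.

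**Intuition and Observations.** The probability that a man prefers a given woman to his wife is proportional to her score, as long as it is small. The same holds for women. When both probabilities are small, the chance that a pair blocks is a product of a term for the man and a term for the woman. Stability is then indifferent to who marries whom. The two edges of the band are the places where one of these probabilities reaches order one.

The path measures which side has the advantage. Roughly, a man at quantile $s$ prefers $n^{\rho(s)}$ women near his own quantile to his wife. For a woman the corresponding number is $n^{1-\rho(s)}$. The choice of stable matching sets $\rho$ at the bottom of the market, and the scores determine it everywhere above.

Linear exponents $f(s)=bs$ and $g(t)=at$ already show several effects (see Corollary 5.8).

* The man-optimal matching is perfectly assortative exactly when $b\ge a$, however small $b$ is.
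* If $m=n$ and $a=b\le 1/2$, both extremal matchings are perfectly assortative. Yet $\theta=1/2$ gives a stable matching in which spouses' quantiles are independent.
* If $a>b+1$, the path reaches $1$ from every starting point. The women at the top then have the advantage even when men are the short side.
* If $b<a\le1$, the man-optimal matching has density $p\,s^{p-1}\min\{1,at/b\}^{-p}$ on $\{at>bs\}$, where $p=a/(a-b)$. Inverse proportionality of rank and score survives, with the correction factor $s^{p-1}$.

**Techniques.** We use deferred acceptance mainly to locate the starting point $\theta$. The rest of the proof applies to all stable matchings at once. First, the expected number of stable matchings with costs in a polynomial range is $e^{o(n)}$, for arbitrary polynomially bounded scores. This lets us compare a matching with those obtained by cyclically exchanging partners. Second, the absence of blocking pairs between large sets gives an inequality between exponents. That inequality yields the reflection, and the exchanges yield the density in each class.

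### 1.1 Related literature

For uniform preferences, [Wil72, Pit89, Pit92] determine the ranks in balanced markets, and [AKL17] shows that one extra agent collapses the core. Our parameter $\theta$ plays the role of the position on the hyperbola of [Pit92].

The closest works are [ABSTZ21] and [ABZ23]. The latter proves an exponential law for ranks in all stable matchings of logit markets with bounded score ratios. We borrow its strategy of combining a subexponential first moment with resampling, based on the integral formula of [Knu76]. Product formulas for match frequencies appear in [Dag00, Men15], and an entropy characterization appears in [Pes17]. In those models systematic utilities do not spread out as the market grows, so the band and the reflection do not arise.

Popularity-based preferences go back to [IM15]. With unbounded scores, [GMM19] bounds the number of stable partners and the differences between them. Strong correlation gives assortative outcomes under bounded utilities [Lee16] and under Mallows preferences [Wan26]; see also [HLM23]. Our argument about blocking pairs between large sets follows an idea of [Lee16]. When lists are sampled from the bottom up, [Mau20] shows that the two extremal matchings have the same distribution. Corollary 5.8 shows that they can have different limits when lists are sampled from the top down.

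Section 2 gives the definitions. Sections 3 and 4 contain the probabilistic tools. Section 5 treats match types, and Section 6 treats ranks. The longer estimates are in the appendices.

## 2 Definitions and Preliminaries

The men have scores $1=\beta_1\le\dots\le\beta_n$ and the women have scores $1=\alpha_1\le\dots\le\alpha_m$. Throughout, $n\le m\le n+\sqrt n$, and all scores are at most $n^D$ for a constant $D$.

Take independent exponential variables $X_{ij}$ of rate $\alpha_j$ and $Y_{ij}$ of rate $\beta_i$. Man $i$ orders the women by increasing $X_{ij}$, and woman $j$ orders the men by increasing $Y_{ij}$. This is equivalent to sampling each list without replacement, proportionally to the scores.

A *couple* is a matched pair $(i,j)\in\mu$. Its members have *costs* $x_i=X_{ij}$ and $y_j=Y_{ij}$. Single agents have infinite cost. The matching is *stable* if no pair has $X_{ij}<x_i$ and $Y_{ij}<y_j$. Every stable matching matches all the men. Its *match distribution* is
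$$\pi_\mu=\frac1n\sum_{(i,j)\in\mu}\delta_{(i/n,\;j/m)}.$$
Every weak limit of such measures has uniform marginals. We call the matching *unsorted* if the limit is uniform on the square, and *perfectly assortative* if it is uniform on the diagonal.

We use three classical facts.

* **(F1)** Man-proposing deferred acceptance (DA) finds the stable matching that is best for all men and worst for all women, whatever the order of proposals [GS62, GI89]. In particular, adding men never hurts a woman in DA.
* **(F2)** The same agents are single in all stable matchings, also when lists are incomplete [GS85].
* **(F3)** There is a sequence of stable matchings from the man-optimal to the woman-optimal one with the following property. At each step, every man who changes partner moves to the first woman on his list who strictly prefers him to her current partner [GI89, Section 2.5].

### 2.1 Score profiles and limit shapes

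**Assumption 2.1** (for Sections 5 and 6). There are continuous, strictly increasing functions $f,g$ on $[0,1]$ with $f(0)=g(0)=0$, and a scale $L=L_n$, such that uniformly in $i$ and $j$,
$$\ln\beta_i=L\,\big(f(i/n)+o(1)\big),\qquad \ln\alpha_j=L\,\big(g(j/m)+o(1)\big).$$
One of the following holds.

* *Polynomial regime:* $L=\ln n$. We set $W=1$ and $\kappa=0$.
* *Subpolynomial regime:* $L=o(\ln n)$ and $(\ln\ln n)/L\to\kappa<\infty$. We set $W=\infty$.

For finite $\theta\in[0,W]$ there is a unique continuous function $C_\theta$ on $[0,1]$ such that:

* $C_\theta(0)=\theta$, and $\rho_\theta:=C_\theta+g-f$ takes values in $[0,W]$;
* $C_\theta$ is nonincreasing on every interval where $\rho_\theta>0$;
* $C_\theta$ is nondecreasing on every interval where $\rho_\theta<W$.

This is the Skorokhod reflection problem; see [KLRS07]. On an interval where $C_\theta>C_{\theta'}$, we have $\rho_\theta>0$ and $\rho_{\theta'}<W$, so the difference is nonincreasing. Hence $C_\theta$ is nondecreasing in $\theta$, and two solutions that meet coincide afterwards.

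**Definition 2.2.** A *class* is a component $E$ of $\{s\in(0,1):0<\rho_\theta(s)<W\}$. Let $c_E$ be the constant value of $C_\theta$ on $E$. The *band* of $E$ is
$$O_E=\{(s,t)\in E^2:\ 0<c_E+g(t)-f(s)<W\}.$$
Let $\pi_\theta$ be the probability measure with uniform marginals that has mass $|E|$ and density $u(s)v(t)\mathbf 1_{O_E}$ on each square $E^2$, for some positive $u,v$, and whose remaining mass lies on the diagonal.

For the values of $\theta$ in our theorems, the existence of $\pi_\theta$ is proved in Section 5.

**Lemma 2.3.** *There is at most one such measure.*

*Proof.* Let $\pi,\pi'$ be two of them, restricted to $E^2$, and write $d\pi'/d\pi=\chi_1(s)/\chi_2(t)$. For rational $\lambda$, put $A=\{\chi_1>\lambda\}$ and $B=\{\chi_2>\lambda\}$. Under both measures, the mass of $A\times B^c$ minus that of $A^c\times B$ equals $|A|-|B|$. But $d\pi'/d\pi>1$ on the first set and $d\pi'/d\pi<1$ on the second. So both sets are null, and $\chi_1(s)=\chi_2(t)$ holds $\pi$-almost everywhere. The marginals determine the diagonal part. ∎

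**Definition 2.4.** A matching $\mu$ is *$\epsilon$-close to shape $\theta$* if $\pi_\mu$ is within $\epsilon$ of $\pi_\theta$ in the Prokhorov metric, and all but $\epsilon n$ agents satisfy
$$\Big|\frac{\ln(n\beta_ix_i)}L-C_\theta(i/n)\Big|\le\epsilon,\qquad \Big|\frac{\ln(\alpha_jy_j)}L+C_\theta(j/m)\Big|\le\epsilon .$$
A sequence *converges to shape $\theta$* if it is eventually $\epsilon$-close for every $\epsilon>0$.

**Notation.** We write $\varphi(x)=1-e^{-x}$ and abbreviate "with probability tending to 1" by "whp". We often identify agents with their quantiles.

Our proofs use countably many events that hold whp. By a diagonal argument, there are events $\mathcal G_n$ that hold whp and imply each of them for large $n$. A *typical sequence* is a sequence of stable matchings of outcomes in $\mathcal G_n$, with $n$ ranging over an infinite set. To prove a statement whp for all stable matchings, it suffices to prove it along some subsequence of every typical sequence.

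## 3 The Coupon Collector and the Bottom of the Market

DA stops once $n$ different women have received proposals. As in [Wil72, ABSTZ21], its length is therefore controlled by the least popular women. The following estimates will determine the starting point of the path. They are proved in Appendix A.

**Lemma 3.1.**

*(a) In the man-optimal matching, $\mathbb E\sum_ix_i\le1+\ln m$.*

*(b) Suppose all scores are $n^{o(1)}$, and let $\omega\to\infty$. Whp, all but $o(n)$ agents have cost at most $\omega/\ln n$ in every stable matching.*

*(c) Suppose $m>n$. Whp, only $o(n)$ pairs $(i,j)$ belong to some stable matching and satisfy $\beta_iY_{ij}\le1/(\alpha_j\ln^3n)$.*

## 4 Counting Stable Matchings and Exchanging Partners

Whp, all $X_{ij}$ and $Y_{ij}$ lie in $[n^{-D-3},n]$. A *state* is a matching $\mu$ of all the men, together with costs in this interval for the matched agents. Its *weight* is
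$$w(\mu,x,y)=\prod_{(i,j)\in\mu}\alpha_j\beta_i\,e^{-\alpha_jx_i-\beta_iy_j}\prod_{(i,j)\notin\mu}\big(1-\varphi(\alpha_jx_i)\varphi(\beta_iy_j)\big).$$
The first product is the density of the costs. The second is the probability that no pair blocks. The weight of a set of states is obtained by summing over $\mu$ and integrating over the costs. It equals the expected number of stable matchings whose state lies in the set.

**Lemma 4.1.** *The total weight of all states is at most $e^{o(n)}$.*

The proof is in Appendix B. Its consequence is that a stable matching cannot be rearranged into exponentially more matchings of comparable weight.

**Lemma 4.2.** *Consider a typical sequence with $\pi_\mu\to\pi$. Let $I_l,J_l$ be intervals with rational endpoints, indexed by $l$ modulo $K$, where $K\ge2$. Let $G_l$ be a set of at least $(\gamma_l-o(1))n$ couples in $I_l\times J_l$, where $\gamma_l\ge0$. Suppose that $\alpha_jx_i+\beta_iy_j\to0$ uniformly over men $i$ of $G_l$ and women $j$ of $G_{l+1}$, for every $l$. Then*
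$$\prod_l\gamma_l\le\prod_l\pi(I_l\times J_{l+1}).$$

*Proof.* Otherwise there are positive rationals $\gamma'_l<\gamma_l$, $\eta_l>\pi(I_l\times J_{l+1})$ and $\delta<\min_l\gamma_l'/K$ such that
$$\Lambda:=\prod_l\frac{e^{\delta}(\eta_l+K\delta)}{\gamma'_l-K\delta}<1.$$
Call a state *bad* if it has at most $\eta_ln$ couples in each $I_l\times J_{l+1}$, and has sets $G_l$ as above with $|G_l|\ge\gamma_l'n$ and $\alpha_jx_i+\beta_iy_j\le\delta$. The states of our sequence are eventually bad. There are countably many choices of parameters, so it suffices to show that the weight of the bad states tends to zero.

Fix the costs and the set of single women. The product of the matched agents' scores does not depend on $\mu$. Thus $w$ is proportional to $\prod_{(i,j)\in\mu}\psi_{ij}$, where
$$\psi_{ij}=\frac{e^{-\alpha_jx_i-\beta_iy_j}}{1-\varphi(\alpha_jx_i)\varphi(\beta_iy_j)}\in\big[e^{-\alpha_jx_i-\beta_iy_j},\,1\big].$$

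Let $M=\lfloor\delta n\rfloor$. In a bad state, choose an ordered list of $M$ couples from each $G_l$, with all $KM$ couples distinct. There are at least $\prod_l(\gamma_l'n-KM)^M$ choices. Match the $h$th man of list $l$ to the $h$th woman of list $l+1$, and keep every agent's cost. This multiplies the weight by at least $e^{-\delta KM}$.

The new state and its lists of new couples determine the old state and its lists. Hence each new state arises in at most $\prod_l(\eta_ln+KM)^M$ ways. By Lemma 4.1, the bad states have weight at most $\Lambda^Me^{o(n)}\to0$. ∎

**Theorem 4.3.** *Suppose $\alpha_m=o(\ln n)$ and $\beta_n=o(\ln n)$, and let $\epsilon>0$. Whp, the match distribution of every stable matching is within $\epsilon$ of the uniform distribution on $[0,1]^2$.*

*Proof.* Apply Lemma 3.1(b) with $\omega$ growing slowly enough. After discarding $o(n)$ couples, $\alpha_jx_i+\beta_iy_j\to0$ uniformly over all remaining men and women. Apply Lemma 4.2 to the rectangles $I\times J$ and $[0,1]^2$. Every limit $\pi$ satisfies $\pi(I\times J)\le|I||J|$, and is therefore uniform. ∎

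For constant tiers, this gives the concentration of match types conjectured in [ABSTZ21].

## 5 The Distribution of Match Types

Assumption 2.1 is now in force. These are our main results.

**Theorem 5.1.** *In the polynomial regime, for every $\epsilon>0$, each of the following holds whp.*

1. *Every stable matching is $\epsilon$-close to some shape $\theta\in[0,1]$.*
2. *If $m=n$, the man-optimal matching is $\epsilon$-close to shape $0$, and the woman-optimal matching is $\epsilon$-close to shape $1$.*
3. *If $m=n$ and $\theta\in[0,1]$ is fixed, some stable matching is $\epsilon$-close to shape $\theta$.*
4. *If $m>n$, every stable matching is $\epsilon$-close to shape $0$.*

**Theorem 5.2.** *In the subpolynomial regime, for every $\epsilon>0$, the man-optimal matching is whp $\epsilon$-close to shape $\kappa$.*

From now on, typical sequences in the subpolynomial regime consist of man-optimal matchings. Sections 5.1 to 5.3 prove the following proposition, and Section 5.4 determines $\theta$.

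**Proposition 5.3.** *Every typical sequence has a subsequence that converges to some shape.*

### 5.1 The level of a couple

To a couple $(i,j)$ attach the point $(s,t,r,\tilde r)$, where
$$s=\frac in,\qquad t=\frac jm,\qquad r=\frac{\ln(n\alpha_jx_i)}L,\qquad\tilde r=-\frac{\ln(\beta_iy_j)}L .$$
Its *level* is $c=r+f(s)-g(t)$. Primes denote the coordinates of a second point.

**Lemma 5.4.** *Along a subsequence, the empirical distribution of these points converges to a compactly supported measure. On its support, $0\le r=\tilde r\le W$, and any two points satisfy*
$$\min\{W,\ c+g(t')-f(s)\}\le\max\{0,\ c'+g(t')-f(s)\}.\tag{1}$$

*Proof.* Let $D_0=\kappa+g(1)+2$. We first check that all but $o(n)$ couples have $r\le D_0$. In the polynomial regime, whp $\alpha_jX_{ij}\le3\ln n$ for all pairs, so in fact $r\le1+o(1)$. For the man-optimal matching in either regime, Lemma 3.1(a) and Markov's inequality show that whp
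$$nx_i\le L^2\ln n\quad\text{for all but }o(n)\text{ men}.\tag{2}$$
This covers the subpolynomial regime.

Now count, among all $nm$ pairs, those that have $n\alpha_jX_{ij}\le e^{D_0L}$ and violate one of
$$n\alpha_jX_{ij}\ge L^{-1},\qquad\beta_iY_{ij}\le L^2,\qquad n\alpha_jX_{ij}\cdot\beta_iY_{ij}\ge L^{-2}.$$
The variables $\alpha_jX_{ij}$ and $\beta_iY_{ij}$ are independent standard exponentials. So the expected count is at most
$$m\Big(\frac1L+e^{D_0L-L^2}+\frac{D_0L+\ln L}{L^2}\Big)=o(n).$$
Hence a subsequence converges, and $0\le\tilde r\le r\le\min\{W,D_0\}$ on the support of the limit.

Next, let $S$ be a set of men, $T$ a set of women, and $x,y\in\{e^{-n},e^{-n+1},\dots,e^n\}$. Suppose that
$$\sum_{i\in S,\,j\in T}\varphi(\alpha_jx)\varphi(\beta_iy)\ge2n.$$
Then some pair in $S\times T$ has $X_{ij}<x$ and $Y_{ij}<y$, except with probability at most $e^{-2n}$. There are $2^{n+m}(2n+1)^2$ choices, so whp this holds for all of them.

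Take two points of the support. Let $S$ be the men of the couples in a small neighborhood of the first point, and $T$ the women of the couples in a small neighborhood of the second. Both sets have size at least a constant times $n$. Let $x$ and $y$ be the smallest costs in $S$ and $T$, rounded down to powers of $e$. By stability, the sum above is less than $2n$.

On $S\times T$, up to arbitrarily small errors in the coefficient of $L$,
$$n\varphi(\alpha_jx)=e^{L\min\{W,\ r+g(t')-g(t)\}},\qquad\varphi(\beta_iy)=e^{-L\max\{0,\ \tilde r'+f(s')-f(s)\}}.$$
The minimum is therefore at most the maximum. Taking the two points equal gives $r\le\tilde r$, so $r=\tilde r$. In terms of levels, the general inequality is (1). ∎

**Lemma 5.5.** *If two points of the support have $c>c'$, then one of the following holds.*

* *(A) $c+g(t')-f(s)\le0$. In this case $t'\le t$ and $f(s)-f(s')\ge c-c'$.*
* *(B) $c'+g(t')-f(s)\ge W$. In this case $s\le s'$ and $g(t')-g(t)\ge c-c'$.*

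*Proof.* Since $W>0$ and $c>c'$, these are the only two ways for (1) to hold. In case (A), compare the inequality with $r\ge0$ and with $r'\ge0$. In case (B), compare it with $r'\le W$ and with $r\le W$. ∎

Let $\pi$ be the limiting match distribution, and let $Z\subset[0,1]^2$ be its support. Lemma 5.5 gives $|c-c'|\le|f(s)-f(s')|+|g(t)-g(t')|$. So the level is a continuous function on $Z$. The lemma also gives
$$s<s'\text{ and }t>t'\quad\Longrightarrow\quad c=c'.\tag{3}$$

For $z=(s,t)$ and $z'=(s',t')$ in $Z$, write $z\to z'$ if
$$c+g(t')-f(s)<W\quad\text{and}\quad c'+g(t')-f(s)>0.$$
These conditions make $\alpha_jx_i$ and $\beta_iy_j$ tend to zero for typical men $i$ near $z$ and women $j$ near $z'$. The next inequality is a one-sided form of the cyclical invariance used in entropic optimal transport [BGN22].

**Lemma 5.6.** *Let $A_l,B_l$ be Borel sets, indexed modulo $K\ge2$. Suppose that $z\to z'$ whenever $z\in Z\cap(A_l\times B_l)$ and $z'\in Z\cap(A_{l+1}\times B_{l+1})$. Then*
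$$\prod_l\pi(A_l\times B_l)\le\prod_l\pi(A_l\times B_{l+1}).$$

*Proof.* The two sides are the values of two measures $\nu,\nu'$ on $[0,1]^{2K}$ at the set $\prod_l(A_l\times B_l)$. Consider a cycle $z_1\to\dots\to z_K\to z_1$. It has an open neighborhood in which Lemma 4.2 applies to every rational box, with $\gamma_l=\pi(I_l\times J_l)$, after discarding $o(n)$ couples. Thus $\nu\le\nu'$ on all Borel subsets of the union of these neighborhoods. Since $\nu$ is carried by $Z^K$, the claim follows. ∎

### 5.2 Match types within a class

For $\zeta\in(0,1)$, the quadrants $[0,\zeta)\times(\zeta,1]$ and $(\zeta,1]\times[0,\zeta)$ have equal mass, because the marginals agree. Let $\mathcal U$ be the open set of $\zeta$ for which this mass is positive.

For $\zeta\in\mathcal U$, all points of $Z$ in the two quadrants have a common level $c$, by (3). So does $(\zeta,\zeta)$ if it lies in $Z$. The number $c+g(\zeta)-f(\zeta)$ lies strictly between the values of $r$ in the two quadrants. Hence
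$$0<c+g(\zeta)-f(\zeta)<W.\tag{4}$$
This common level is locally constant in $\zeta$, and so constant on each component $E$ of $\mathcal U$. Thus all points of $Z\cap E^2$ have the same level.

No mass crosses an endpoint of $E$, so $\pi$ restricted to $E^2$ has Lebesgue marginals. Every off-diagonal point of $Z$ lies in the closure of one of these squares. The mass outside the squares therefore lies on the diagonal.

**Lemma 5.7.** *Let $E$ be a component of $\mathcal U$ with level $c$, and let $O=\{(s,t)\in E^2:0<c+g(t)-f(s)<W\}$. On $E^2$, the measure $\pi$ has density $u(s)v(t)\mathbf 1_O$ with $u,v>0$.*

*Proof.* The set $O$ is open, and it contains the diagonal of $E^2$ by (4). Its horizontal and vertical sections are intervals, so it is connected. Write $O_s=\{t:(s,t)\in O\}$ and $Z_E=Z\cap E^2$. On $Z_E$, the relation $z\to z'$ means $t'\in O_s$.

*Step 1: every point of $Z_E$ can be reached from any $z_0\in Z_E$ by one or more arrows.* Let $R$ be the set of points that can be reached, and let $S$ be the set of their first coordinates. Let $T$ be the union of $O_s$ over $s\in S$ and over the first coordinate of $z_0$. Then $T$ is open and nonempty, and $R=Z_E\cap(E\times T)$.

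We have $S\subset T$, because $s\in O_s$. Also $|S|\ge\pi(R)=|T|$. Hence $S$ is dense in $T$. If $t\in E$ lies in the closure of $T$, there are points $s\in S$ arbitrarily close to $t$, and for close enough $s$ we have $t\in O_s$. So $T$ is also closed in $E$, and $T=E$.

*Step 2: $\pi$ has a density.* Every $z\in Z_E$ lies on a cycle of some length $K\ge2$. Surround the points of the cycle by small rectangles $I_l\times J_l$, the first containing $z$. For $A\subset I_1$ and $B\subset J_1$, Lemma 5.6 gives
$$\pi(A\times B)\prod_{l\ge2}\pi(I_l\times J_l)\le\pi(A\times J_2)\,\pi(I_K\times B)\le|A||B|.$$
So $\pi$ is absolutely continuous on $E^2$. On $Z_E$ we have $0\le c+g(t)-f(s)\le W$, and equality holds only on a Lebesgue null set. Hence the density vanishes outside $O$.

*Step 3: the density is a positive product on every closed rectangle $I\times J\subset O$.* Let $A\subset I$ and $B\subset J$. Two applications of Lemma 5.6 with $K=2$ give
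$$\pi(A\times B)\,\pi(I\times J)=\pi(A\times J)\,\pi(I\times B).$$
It remains to show that $\pi(A\times B)>0$ when $|A|,|B|>0$. Choose $z\in E^2$ in the support of $\pi$ restricted to $A\times E$. Choose $z'\in E^2$ in the support of $\pi$ restricted to $E\times B$. Then $z\to z'$, and Step 1 extends this arrow to a cycle.

Apply Lemma 5.6 to small rectangles around the cycle, with the first intersected with $A\times E$ and the second with $E\times B$. The left side is positive. The first factor on the right is at most $\pi(A\times B)$, which is therefore positive.

*Step 4: the factors are global.* Suppose $I\times J$ and $I'\times J'$ lie in $O$, and $I$ overlaps $I'$. Then $(I\cap I')\times\operatorname{conv}(J\cup J')$ also lies in $O$. So the two factors in $s$ are proportional on $I\cap I'$. Since $E$ is an interval, these factors can be rescaled to agree, giving a function $u$ on $E$. Define $v$ in the same way. The density divided by $uv$ is almost everywhere constant on each rectangle, and hence on the connected set $O$. ∎

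### 5.3 The reflection

*Proof of Proposition 5.3.* The set $Z$ contains $(\zeta,\zeta)$ for $\zeta\in\mathcal U$, by Lemma 5.7. It also contains $(\zeta,\zeta)$ for $\zeta$ outside the closure of $\mathcal U$, where $\pi$ is diagonal. Being closed, it contains the whole diagonal.

Let $C(\zeta)$ be the level of $(\zeta,\zeta)$, and put $\rho=C+g-f$. These functions are continuous, and $0\le\rho\le W$. If $C(\zeta)>C(\zeta')$, Lemma 5.5 leaves two possibilities:

* $\zeta'<\zeta$ and $\rho(\zeta)\le g(\zeta)-g(\zeta')$;
* $\zeta<\zeta'$ and $\rho(\zeta')\ge W-(f(\zeta')-f(\zeta))$.

Near a point where $\rho>0$ the first is impossible, so $C$ is nonincreasing there. Near a point where $\rho<W$ the second is impossible, so $C$ is nondecreasing there. Thus $C=C_\theta$ with $\theta=C(0)$.

By (4), $0<\rho<W$ on $\mathcal U$. Conversely, suppose $\zeta\in(0,1)$ and $0<\rho(\zeta)<W$. Then $z\to z'$ for all $z,z'\in Z$ near $(\zeta,\zeta)$. For $I=(\zeta-\delta,\zeta)$ and $I'=(\zeta,\zeta+\delta)$ with small $\delta$, Lemma 5.6 gives
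$$0<\pi(I\times I)\,\pi(I'\times I')\le\pi(I\times I')\,\pi(I'\times I).$$
So $\zeta\in\mathcal U$. The components of $\mathcal U$ are therefore exactly the classes, and $\pi=\pi_\theta$.

Finally, the level of $(s,t)$ equals $C(s)=C(t)$ for $\pi$-almost every point. For all but $o(n)$ couples, both $\ln(n\beta_ix_i)/L$ and $-\ln(\alpha_jy_j)/L$ are within $o(1)$ of the couple's level. This gives the cost estimates in Definition 2.4. ∎

### 5.4 The starting point

*Proof of Theorems 5.1 and 5.2.* Proposition 5.3 gives part 1 of Theorem 5.1. Now consider a typical sequence converging to shape $\theta$.

If the matchings are man-optimal, (2) gives $C_\theta-f\le\kappa$, so $\theta\le\kappa$. In the polynomial regime this means $\theta=0$. In the subpolynomial regime, Lemma 3.1(b) with $\omega=L$ gives $C_\theta+g\ge\kappa$. Hence $\theta=\kappa$, which proves Theorem 5.2.

The remaining cases are polynomial. If $m=n$ and the matchings are woman-optimal, the mirror image of (2) gives $C_\theta+g\ge1$, so $\theta=1$. This completes part 2. If $m>n$, Lemma 3.1(c) gives $r\le g(t)$ on $Z$. At $(0,0)$ this reads $\theta\le0$, which proves part 4.

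For part 3, fix $\theta\in(0,1)$. The function $F(\theta)=\int_0^1\rho_\theta$ is strictly increasing. Let $\hat F(\mu)$ be the average over couples of $r$, truncated to $[0,1]$. Along a sequence converging to shape $\theta'$, we have $\hat F\to F(\theta')$. By part 2, the sequence in (F3) whp contains consecutive matchings $\mu^-,\mu^+$ with
$$\hat F(\mu^-)\le F(\theta)<\hat F(\mu^+).$$
Along a subsequence these converge to shapes $\theta^-\le\theta\le\theta^+$.

By (F3) and the stability of $\mu^-$, no pair has both $X_{ij}<x_i(\mu^+)$ and $Y_{ij}<y_j(\mu^-)$. So the proof of (1) applies with the first point taken from $\mu^+$ and the second from $\mu^-$. Taking both points at $(0,0)$ gives $\theta^+\le\theta^-$. Both shapes therefore equal $\theta$. ∎

**Corollary 5.8.** *In the polynomial regime, the following hold in the limit in probability.*

1. *The man-optimal matching is perfectly assortative if and only if $f-g$ is nondecreasing. If $m=n$, the woman-optimal matching is perfectly assortative if and only if $f-g$ is nonincreasing.*
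2. *If $m=n$, an unsorted stable matching exists if and only if $f(1)+g(1)\le1$.*
3. *Let $m=n$, and put $\Delta(s)=\max_{[0,s]}(f-g)-\min_{[0,s]}(f-g)$. Apart from $o(n)$ agents, the costs of the worst and best stable partners of an agent at quantile $s$ have ratio $n^{\max\{0,\,1-\Delta(s)\}+o(1)}$.*

*For $L=\ln\ln n$, the man-optimal matching is unsorted if and only if $f(1)\le1$.*

*Proof.* The measure $\pi_\theta$ is diagonal exactly when $\rho_\theta\equiv0$ or $\rho_\theta\equiv W$. This gives part 1.

It is uniform exactly when there is a single class whose band is $(0,1)^2$. That happens exactly when $f(1)\le\theta\le W-g(1)$. This gives part 2 and the last statement.

For part 3, until the two solutions meet we have $\rho_0<1$ and $\rho_1>0$. Each is then reflected at one barrier only, so $C_0(s)=\max_{[0,s]}(f-g)$ and $C_1(s)=1+\min_{[0,s]}(f-g)$. After they meet, they coincide. ∎

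## 6 Rank Achieved by the Agents

Let $R_i$ be the position of man $i$'s wife on his list, and $R'_j$ the position of woman $j$'s husband on hers. Ranks are essentially determined by costs, so Section 5 gives their exponents. Both theorems of this section are proved in Appendix C.

**Theorem 6.1.** *Theorems 5.1 and 5.2 remain true if closeness to shape $\theta$ also requires all but $\epsilon n$ agents to satisfy*
$$\frac{\ln R_i}L=\min\{W,\ C_\theta(s)+g(1)-f(s)\}\pm\epsilon,$$
$$\frac{\ln(n/R'_j)}L=\max\{0,\ C_\theta(t)+g(t)-f(1)\}\pm\epsilon,$$
*where $s=i/n$ and $t=j/m$.*

Inside a class, we can compare agents up to a factor $1+o(1)$. The corrections are the same functions $u$ and $v$ that give the match density.

**Theorem 6.2.** *Select a stable matching, man-optimal in the subpolynomial regime, that converges in probability to a fixed shape $\theta$. Let $E$ be a class, with density $u(s)v(t)\mathbf 1_{O_E}$. Let $\zeta$ be uniform on $E$, and let $\xi$ be an independent standard exponential. There are random numbers $\lambda=\lambda_n>0$ such that the following hold in probability.*

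* *The empirical distribution of $(i/n,\ \beta_ix_i/\lambda)$ over the men in $E$ converges to the law of $(\zeta,u(\zeta)\xi)$.*
* *The empirical distribution of $(j/m,\ n\lambda\alpha_jy_j)$ over the matched women in $E$ converges to the law of $(\zeta,v(\zeta)\xi)$.*

*Apart from $o(n)$ agents, the men in $E$ with $c_E+g(1)-f(i/n)<W$ have $R_i=(1+o(1))\,x_i\sum_j\alpha_j$. Likewise, the women in $E$ with $c_E+g(j/m)-f(1)>0$ have $R_j'=(1+o(1))\,y_j\sum_i\beta_i$.*

## 7 Summary

For continuously spread polynomial scores, one reflected path determines who matches with whom, how agents rank their partners, and which agents' cost exponents depend on the choice of stable matching. The inverse proportionality of rank and score found in [ABSTZ21] becomes a local law, valid within a class for sublinear ranks and corrected by the factors of the match density.

Our statements allow $o(n)$ exceptional agents and give no rates of convergence. Assumption 2.1 excludes profiles with jumps or flat parts, such as a fixed number of tiers with diverging scores. In the subpolynomial regime we have treated only the man-optimal matching. These cases, and imbalances larger than $\sqrt n$, are natural next questions.

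## References

[ABSTZ21] I. Ashlagi, M. Braverman, A. Saberi, C. Thomas, G. Zhao. Tiered random matching markets: Rank is proportional to popularity. *ITCS*, 2021.

[ABZ23] I. Ashlagi, M. Braverman, G. Zhao. Welfare distribution in two-sided random matching markets. arXiv:2302.08599, 2023.

[AKL17] I. Ashlagi, Y. Kanoria, J. Leshno. Unbalanced random matching markets: The stark effect of competition. *J. Political Economy* 125, 2017.

[BGN22] E. Bernton, P. Ghosal, M. Nutz. Entropic optimal transport: Geometry and large deviations. *Duke Math. J.* 171, 2022.

[CT19] L. Cai, C. Thomas. The short-side advantage in random matching markets. arXiv:1910.04406, 2019.

[Dag00] J. Dagsvik. Aggregation in matching markets. *International Economic Review* 41, 2000.

[GI89] D. Gusfield, R. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.

[GMM19] H. Gimbert, C. Mathieu, S. Mauras. Two-sided matching markets with correlated random preferences. arXiv:1904.03890, 2019.

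[GS62] D. Gale, L. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly* 69, 1962.

[GS85] D. Gale, M. Sotomayor. Some remarks on the stable matching problem. *Discrete Applied Math.* 11, 1985.

[HLM23] C. Hoffman, A. Levy, E. Mossel. Stable matchings with correlated preferences. arXiv:2312.14813, 2023.

[IM15] N. Immorlica, M. Mahdian. Incentives in large random two-sided markets. *ACM Trans. Economics and Computation* 3, 2015.

[KLRS07] Ł. Kruk, J. Lehoczky, K. Ramanan, S. Shreve. An explicit formula for the Skorokhod map on $[0,a]$. *Ann. Probab.* 35, 2007.

[KMP90] D. Knuth, R. Motwani, B. Pittel. Stable husbands. *Random Structures & Algorithms* 1, 1990.

[Knu76] D. Knuth. *Mariages stables*. Presses de l'Université de Montréal, 1976.

[Lee16] S. Lee. Incentive compatibility of large centralized matching markets. *Review of Economic Studies* 84, 2016.

[Mau20] S. Mauras. Two-sided random matching markets: Ex-ante equivalence of the deferred acceptance procedures. *EC*, 2020.

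[Men15] K. Menzel. Large matching markets as two-sided demand systems. *Econometrica* 83, 2015.

[Pes17] M. Pęski. Large roommate problem with non-transferable random utility. *J. Economic Theory* 168, 2017.

[Pit89] B. Pittel. The average number of stable matchings. *SIAM J. Discrete Math.* 2, 1989.

[Pit92] B. Pittel. On likely solutions of a stable marriage problem. *Ann. Appl. Probab.* 2, 1992.

[Wan26] B. Wang. Random matching markets with correlated preferences. arXiv:2603.24526, 2026.

[Wil72] L. Wilson. An analysis of the stable marriage assignment algorithm. *BIT* 12, 1972.

## A Proof of the coupon collector estimates

We use a continuous-time form of deferred acceptance with re-proposals [ABSTZ21]. Give each pair $(i,j)$ an independent Poisson process of rate $\alpha_j$ whose first point is $X_{ij}$. Run the clock of one free man at a time. At each point of the process $(i,j)$, man $i$ proposes to $j$. Repeated proposals are rejected.

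Measured in total elapsed time, the proposals to different women form independent Poisson processes of rates $\alpha_j$. We extend these beyond the end of DA. When DA ends, man $i$'s clock reads $x_i$.

*Proof of Lemma 3.1(a).* The sum $\sum_ix_i$ is the first time at which $n$ women have received proposals. This is at most the maximum of $m$ independent exponentials of rate at least $1$, whose mean is at most $1+\ln m$. ∎

*Proof of Lemma 3.1(b).* We bound the women's costs. Keep only $n'=n-\lceil n^{3/5}\rceil$ men. By (F1), it suffices to bound the costs produced by DA in this smaller market.

Let $\alpha_*$ be the score of woman $\lceil n^{9/10}\rceil$, and consider time $(\ln n)/(4\alpha_*)$. Each of the first $\lceil n^{9/10}\rceil$ women independently has no proposal with probability at least $n^{-1/4}$. So whp at least $n^{13/20}/2>m-n'$ women have no proposal, and DA is still running. Each of the other women has received at least $(\ln n)/8$ proposals with probability $1-o(1)$.

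Next we bound the repeats. Let man $i$ enter last. At that moment at least $n^{3/5}$ women are single, and this set is independent of his preferences. Only one of them receives a proposal afterwards. So $x_i$ is at most the second smallest $X_{ij}$ over this set. This exceeds $n^{-11/20}$ with probability $\exp(-\Omega(n^{1/20}))$.

Hence whp every $x_i\le n^{-11/20}$. A repeat then requires two points of one process in $[0,n^{-11/20}]$. The expected number of such processes is at most $nm\,\alpha_m^2n^{-11/10}=o(n)$. Thus whp all but $o(n)$ women have at least $(\ln n)/8$ distinct suitors.

Reveal $Y_{ij}$ only when $i$ first proposes to $j$. The probability that $j$ has this many suitors and all of them cost more than $\omega/\ln n$ is at most $e^{-\omega/8}$. Markov's inequality finishes the proof for the women. For the men, repeat the argument with $n'$ women proposing. ∎

*Proof of Lemma 3.1(c).* We remove one woman, in the spirit of [KMP90, CT19]. Let $\nu_j$ be the man-optimal matching of the market without $j$. We claim that if $(i,j)$ belongs to a stable matching $\mu$, then $X_{ij}<x_i(\nu_j)$.

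To see this, change $j$'s list so that only $i$ is acceptable. The matching $\mu$ remains stable. If $X_{ij}>x_i(\nu_j)$, then $\nu_j$ is also stable and leaves $j$ single. This contradicts (F2).

The variables $X_{ij}$, $Y_{ij}$ and $x_i(\nu_j)$ are independent. Since $m-1\ge n$, part (a) applies to $\nu_j$. The expected number of pairs in question is therefore at most
$$\sum_{i,j}\alpha_j\,\mathbb E[x_i(\nu_j)]\cdot\frac1{\alpha_j\ln^3n}\le\frac{m(1+\ln m)}{\ln^3n}=o(n).\qquad∎$$

## B Proof of the counting bound

We prove Lemma 4.1 by comparing the weight with the law of independent choices by the agents.

Let $\varepsilon=1/\ln n$, and round all scores down to powers of $e^\varepsilon$. This divides each side into at most $T=O(\ln^2n)$ *tiers*. Write $\sigma$ for a tier of men and $\tau$ for a tier of women, with rounded scores $\beta_\sigma$ and $\alpha_\tau$. Omit the single women, whose factors in $w$ are at most $1$, and omit empty tiers. Let $n_\sigma$ and $m_\tau$ be the resulting sizes.

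For a state, let $N_{\sigma\tau}$ be the number of couples in $\sigma\times\tau$, and put
$$P_{\sigma\tau}=\sum_{i\in\sigma}\varphi(\alpha_\tau x_i),\qquad Q_{\sigma\tau}=\sum_{j\in\tau}\varphi(\beta_\sigma y_j).$$
Let $q_{\sigma\tau}$ be the integer power of $1-\varepsilon$ in $\big((1-\varepsilon)^2Q_{\sigma\tau},\,(1-\varepsilon)Q_{\sigma\tau}\big]$, and put $p_{\sigma\tau}=N_{\sigma\tau}/q_{\sigma\tau}$.

The *signature* of the state consists of the set of single women and the arrays $N$ and $q$. The costs lie in a polynomial range, so there are at most $m^{\sqrt n}n^{O(T^2)}=e^{o(n)}$ signatures. Fix one, and define
$$A_\sigma(\tau,x)=q_{\sigma\tau}\alpha_\tau\exp\Big(-\alpha_\tau x-\sum_{\tau'}q_{\sigma\tau'}\varphi(\alpha_{\tau'}x)\Big),$$
$$B_\tau(\sigma,y)=p_{\sigma\tau}\beta_\sigma\exp\Big(-\beta_\sigma y-\sum_{\sigma'}p_{\sigma'\tau}\varphi(\beta_{\sigma'}y)\Big).$$
Consider independent Poisson processes labeled by $\tau$, with intensities $q_{\sigma\tau}\alpha_\tau e^{-\alpha_\tau x}dx$. Then $A_\sigma$ is the density of the label and time of their first arrival. Its total mass is at most $1$, the remainder being the probability of no arrival. The same holds for $B_\tau$.

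We first bound the contribution of the couples themselves to $P_{\sigma\tau}Q_{\sigma\tau}$. Suppose that exactly $h$ couples in $\sigma\times\tau$ have $\varphi(\alpha_\tau x_i)\varphi(\beta_\sigma y_j)\ge\varepsilon$. Then $P_{\sigma\tau},Q_{\sigma\tau}\ge\varepsilon h$, so
$$h\le\varepsilon^{-3}+\varepsilon^3h^2\le\varepsilon^{-3}+\varepsilon P_{\sigma\tau}Q_{\sigma\tau}.$$
The couples contribute at most $\varepsilon N_{\sigma\tau}+h$. Writing $\sigma,\tau$ for the tiers of $i,j$, we obtain
$$\sum_{(i,j)\notin\mu}\varphi(\alpha_\tau x_i)\varphi(\beta_\sigma y_j)\ \ge\ (1-\varepsilon)\sum_{\sigma,\tau}P_{\sigma\tau}Q_{\sigma\tau}-\varepsilon n-T^2\varepsilon^{-3}\ \ge\ \sum_{\sigma,\tau}q_{\sigma\tau}P_{\sigma\tau}-o(n).$$

Also $\sum p_{\sigma\tau}Q_{\sigma\tau}\le n(1-\varepsilon)^{-2}$. The weight is at most $e^{2\varepsilon n}$ times its value for the rounded scores. Using $1-a\le e^{-a}$ and $p_{\sigma\tau}q_{\sigma\tau}=N_{\sigma\tau}$, we conclude that
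$$w(\mu,x,y)\le e^{n+o(n)}\prod_{(i,j)\in\mu}\frac{A_\sigma(\tau,x_i)\,B_\tau(\sigma,y_j)}{N_{\sigma\tau}}.$$

Label each agent with the tier of his or her partner. Each labeling arises from $\prod N_{\sigma\tau}!$ matchings. By Stirling's formula,
$$\prod_{\sigma,\tau}\frac{N_{\sigma\tau}!}{N_{\sigma\tau}^{N_{\sigma\tau}}}=e^{-n+o(n)}.$$
Now consider any event defined by the labels and costs. Within our signature, its weight is at most $e^{o(n)}$ times its probability when the agents draw their labels and costs independently from $A_\sigma$ and $B_\tau$. Taking the certain event and summing over signatures proves Lemma 4.1. ∎

The same comparison gives an estimate needed in Appendix C. Divide the cost range into $O(\ln^2n)$ cells $H$ at the powers of $e^\varepsilon$.

**Lemma B.1.** *Whp, every stable matching satisfies*
$$\sum_{\sigma,\tau,H}\Big|\#\{i\in\sigma:\ \mu(i)\in\tau,\ x_i\in H\}-n_\sigma\int_HA_\sigma(\tau,x)\,dx\Big|=o(n),$$
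*where $A$ is defined by its own signature. The same holds for the women and $B$.*

*Proof.* Fix $\delta>0$ and a signature. Under independent draws, apply Hoeffding's inequality to each choice of signs for the $O(\ln^6n)$ terms. The sum exceeds $\delta n$ with probability at most $2^{O(\ln^6n)}e^{-\delta^2n/2}$. So the states in which it exceeds $\delta n$ have total weight at most $e^{o(n)-\delta^2n/2}$. ∎

## C Proofs for the ranks

*Proof of Theorem 6.1.* Let $h(x)=\sum_j\varphi(\alpha_jx)$. The number of women with $X_{ij}\le x$ has mean $h(x)$ and variance at most $h(x)$.

Fix $\delta>0$, and apply Chebyshev's inequality at the points where $h(x)=(1+\delta)^lL$, for $l=0,1,\dots$. With probability $1-O(\delta^{-3}/L)$, the count is within a factor $1\pm\delta$ of its mean at all these points. By monotonicity and Markov's inequality, whp all but $o(n)$ men satisfy, in every matching,
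$$R_i=(1+o(1))\,h(x_i)+O(L).\tag{5}$$

By the continuity of $g$ at $1$, we have $h(x)=e^{o(L)}\,n\min\{1,e^{Lg(1)}x\}$ uniformly in $x$. Substitute the costs from Definition 2.4. The resulting exponent is nonnegative and $R_i\ge1$, so the term $O(L)$ does not affect it. The proof for the women is the same. ∎

*Proof of Theorem 6.2.* It suffices to consider a typical sequence converging to shape $\theta$. We use the notation of Appendix B and consider only tiers inside $E$. Every tier has $o(n)$ agents, since $f$ and $g$ are strictly increasing. All $o(1)$ terms below are uniform over the tiers concerned.

*Step 1: costs are exponential within a tier.* Put
$$\bar x_\sigma=\frac{e^{(c_E+\delta)L}}{n\beta_\sigma},\qquad\bar y_\tau=\frac{e^{(\delta-c_E)L}}{\alpha_\tau}.$$
Let $\delta\to0$ so slowly that $\delta L\to\infty$ and all but $o(n)$ couples in $E^2$ have $x_i\le\bar x_\sigma$ and $y_j\le\bar y_\tau$.

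Call $(\sigma,\tau)$ *light* if $\alpha_\tau\bar x_\sigma$ and $\beta_\sigma\bar y_\tau$ are both at most $e^{-\delta L}$. All pairs of tiers meeting a fixed compact subset of $O_E$ are eventually light. So all but $o(n)$ agents in $E$ belong to couples that obey the cost bounds and lie in light pairs.

By Markov's inequality, we can discard tiers with $o(n)$ agents in total so that each remaining tier has two properties. It has only an $o(1)$ fraction of exceptional agents, and its contribution to Lemma B.1 is $o(1)$ times its size.

For a remaining $\sigma$, the first arrival defining $A_\sigma$ therefore has a light label and comes before $2\bar x_\sigma$, with probability $1-o(1)$. Obtain the processes with light labels by thinning homogeneous processes of rates $q_{\sigma\tau}\alpha_\tau$. A point before $2\bar x_\sigma$ is deleted with probability $o(1)$. Hence $A_\sigma$ is within $o(1)$ in total variation of the law of the first homogeneous arrival. The same argument applies to $B_\tau$.

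On light labels, these two laws have densities
$$q_{\sigma\tau}\alpha_\tau\,e^{-\beta_\sigma x/U_\sigma}\qquad\text{and}\qquad p_{\sigma\tau}\beta_\sigma\,e^{-\alpha_\tau y/V_\tau},$$
where $U_\sigma$ and $V_\tau$ are fixed by normalization. By Lemma B.1, the empirical laws of $\beta_ix_i/U_\sigma$ and of $\alpha_jy_j/V_\tau$ in the remaining tiers tend to the standard exponential law.

*Step 2: the means give the match counts.* All sums in this step are over light pairs of remaining tiers. Put
$$M_{\sigma\tau}=n_\sigma m_\tau U_\sigma V_\tau,\qquad\gamma_{\sigma\tau}=\frac{m_\tau\beta_\sigma V_\tau}{\alpha_\tau q_{\sigma\tau}}.$$
The label distributions in Step 1, for the men and for the women respectively, give
$$\sum\big|N_{\sigma\tau}-M_{\sigma\tau}/\gamma_{\sigma\tau}\big|=o(n),\qquad\sum N_{\sigma\tau}\,|1-\gamma_{\sigma\tau}|=o(n).$$

All but $o(m_\tau)$ women in $\tau$ have $\beta_\sigma y_j=o(1)$. Their empirical exponential law then gives $Q_{\sigma\tau}\ge(1-o(1))\,m_\tau\beta_\sigma V_\tau/\alpha_\tau$. Thus $\gamma_{\sigma\tau}\le1+o(1)$. Since $|N-M|\le N|1-\gamma|+\gamma|N-M/\gamma|$, we get
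$$\sum|N_{\sigma\tau}-M_{\sigma\tau}|=o(n).\tag{6}$$

*Step 3: the means converge to $u$ and $v$.* Renumber the matched women from $1$ to $n$, which moves quantiles by $o(1)$. Define step functions on the tiers by
$$d_n=\frac{nN_{\sigma\tau}}{n_\sigma m_\tau},\qquad u_n=\frac{U_\sigma}\lambda,\qquad v_n=n\lambda V_\tau,$$
with $u_n=v_n=0$ on discarded tiers. Defined on all tiers, $d_n$ is a density with uniform marginals, and it converges weakly to $\pi_\theta$. By (6), $d_n-u_nv_n\to0$ in $L^1(I\times J)$ for every closed rectangle $I\times J\subset O_E$. Hence
$$\int_Iu_n\int_Jv_n\longrightarrow\int_Iu\int_Jv>0.$$

Choose $\lambda$ so that $\int_Jv_n=\int_Jv$ for one such rectangle. Since $O_E$ is connected, any two rectangles are joined by a chain in which consecutive rectangles have the same $I$ or the same $J$. So $\int_Iu_n\to\int_Iu$ and $\int_Jv_n\to\int_Jv$ for all of them.

Because $\int_Jd_n(s,t)\,dt\le1$, the positive part of $u_n-1/\int_Jv$ tends to zero in $L^1(I)$. In particular, $u_n$ is uniformly integrable on $I$.

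The marginal condition on $\pi_\theta$ says that, for almost every $s$, the integral of $v$ over the section of $O_E$ at $s$ equals $1/u(s)$. The sides $J$ of rational rectangles exhaust this section. Therefore the positive part of $u_n-u$ tends to zero in measure, and hence in $L^1(I)$. Together with $\int_Iu_n\to\int_Iu$, this gives $u_n\to u$ in $L^1(I)$. In the same way, $v_n\to v$ in $L^1(J)$. Step 1 now gives both limit laws.

Finally, all but $o(n)$ men in $E$ with $c_E+g(1)-f(i/n)<W$ have $\alpha_mx_i\to0$ and $h(x_i)/L\to\infty$. For them, (5) reads $R_i=(1+o(1))\,x_i\sum_j\alpha_j$. The same argument applies to the women. ∎
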